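# A Conjugate Gradient Viscosity Algorithm with Constant Viscosity Parameter and the Necessity of a Potential

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the conjugate gradient viscosity algorithm of Li, Che, and Tan for split generalized equilibrium and variational inequality problems, both the viscosity parameter and the conjugate parameter $\gamma_n$ tend to zero. We ask whether the viscosity parameter can stay constant if the conjugate direction persists, and we settle the question for a variant whose direction stores the residual of both problems. Let $\rho$ be the contraction constant of the viscosity step, and let the step size be at most $(1-\rho)^2/(1+\rho)$. Then this variant converges strongly to the viscosity solution, for all initial data and all consistent problems satisfying standard monotonicity and parameter assumptions, if and only if $\gamma_n\to1$, $\sum(1-\gamma_n)=\infty$, and the contraction is a gradient. The step bound is the best possible in terms of $\rho$. If the residual is instead the gradient of a smooth convex function, every contraction may be used, under a different step bound and a growth restriction on $1/(1-\gamma_n)$.

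## 1. Introduction

Throughout, $H_1\neq\{0\}$ and $H_2$ are real Hilbert spaces, $C\subset H_1$ and $Q\subset H_2$ are nonempty, closed, and convex, and $A:H_1\to H_2$ is bounded and linear. We write $\to$ for strong and $\rightharpoonup$ for weak convergence.

Given $B:C\to H_1$, the variational inequality problem (VIP) asks for $x\in C$ with
$$\langle Bx,y-x\rangle\ge0,\quad\forall y\in C.\tag{1}$$
Its solutions form the set $\mathrm{VI}(C,B)$.

The split generalized equilibrium problem (SGEP) of Kazmi and Rizvi [1] involves real bifunctions $F_1,h_1$ on $C\times C$ and $F_2,h_2$ on $Q\times Q$. With $\Phi_i=F_i+h_i$, one seeks $x^*\in C$ such that $Ax^*\in Q$ and
$$\Phi_1(x^*,x)\ge0,\quad\forall x\in C,\qquad\Phi_2(Ax^*,y)\ge0,\quad\forall y\in Q.\tag{2}$$
We write $\Gamma$ for its solution set and put $\Omega=\mathrm{VI}(C,B)\cap\Gamma$. For $r>0$, the resolvent $T_r^{\Phi_1}x$ is the point $z\in C$ satisfying
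$$\Phi_1(z,y)+\frac1r\langle y-z,z-x\rangle\ge0,\quad\forall y\in C,\tag{3}$$
and $T_r^{\Phi_2}$ is defined in the same way on $H_2$.

Viscosity methods [2, 3] use a contraction $f$ and a strongly positive operator $D$ to single out the point $q\in\Omega$ for which
$$\langle(D-\gamma f)q,x-q\rangle\ge0,\quad\forall x\in\Omega.\tag{4}$$
If $\gamma f$ has a potential $h$, then $q$ minimizes $\frac12\langle Dx,x\rangle-h(x)$ over $\Omega$. The usual convergence proofs make no use of such a potential.

In 2018, Li, Che, and Tan [4] combined this selection with a conjugate gradient direction of the kind used in [5, 6]. Their scheme reads
$$\begin{aligned}u_n&=S_nx_n,\qquad d_{n+1}=\tfrac1\alpha(T_nu_n-u_n)+\gamma_nd_n,\qquad y_n=u_n+\alpha d_{n+1},\\x_{n+1}&=\alpha_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nD)y_n,\end{aligned}\tag{5}$$
where $B$ is $\beta$-inverse strongly monotone and
$$S_n=T_{r_n}^{\Phi_1}\big(I+\xi A^*(T_{r_n}^{\Phi_2}-I)A\big),\qquad T_n=I+\frac{4\beta}{2\beta+\lambda_n}\big(P_C(I-\lambda_nB)-I\big).\tag{6}$$
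Their convergence theorem assumes, among other conditions, that
$$\alpha_n\to0,\qquad\sum\alpha_n=\infty,\qquad\gamma_n=o(\alpha_n),\qquad\{T_nu_n-u_n\}\text{ is bounded}.\tag{7}$$

Halpern [7] showed that the first two conditions are necessary for his memoryless iteration. The first is needed because nothing else removes the force $(D-\gamma f)q$, which pushes the iterates away from $q$. A conjugate direction could accumulate the opposite force, but the third condition in (7) prevents this. So we ask: *can a persistent conjugate direction replace the vanishing of the viscosity parameter?*

We study the iteration
$$d_{n+1}=s(T_nS_nx_n-x_n)+\gamma_nd_n,\qquad x_{n+1}=x_n-a(D-\gamma f)x_n+d_{n+1},\tag{8}$$
with constant $a$ and $s$. The answer depends on the potential $h$. For $s$ in an explicit range, (8) converges to $q$ for all admissible problems (defined in Section 2) and all initial data if and only if $\gamma_n\to1$, $\sum(1-\gamma_n)=\infty$, and $f$ is a gradient (Theorem 10). The necessity applies to each individual contraction and assumes no differentiability of it. This contrasts with Moudafi's scheme, for which Suzuki [8] showed that convergence for constant $f$ implies convergence for every contraction. We also show that, under a growth restriction on $1/(1-\gamma_n)$, a potential for the residual can replace a potential for $f$ (Theorem 11).

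The closest earlier result known to us is that of Slavakis and Yamada [9]. Their hybrid steepest descent method has a constant step and allows composite convex objectives, but its fixed point mapping must be affine. In (8) the mappings may be nonlinear and may vary with $n$. Outer approximation methods [10] and dual or Bregman methods [11–13] also keep the objective at full strength, at the price of minimizing it over an auxiliary set or inverting its gradient at each step. Iteration (8) evaluates $D-\gamma f$ once per step.

When $D-\gamma f$ is a multiple of the identity, (8) is a heavy ball method with a Tikhonov term. Related differential equations are studied in [14, 15], and our first step bound is an analogue of the damping condition in [15]. Our proofs borrow the Bregman energy and the aggregation of linearizations from [11, 13]. They also borrow from Hofbauer and Sandholm [16] the idea that a gap function can decrease along a dynamic driven by a monotone operator without a potential. To our knowledge, the characterization in Theorem 10 is new.

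## 2. Preliminaries

A mapping $M$ is *$\beta$-inverse strongly monotone* ($\beta$-ism), where $\beta>0$, if
$$\langle Mx-My,x-y\rangle\ge\beta\|Mx-My\|^2$$
on its domain. It is *a gradient* if it is the Fréchet gradient of a real function on $H_1$.

We use two facts of convex analysis [17]. If $\nabla\psi$ is $L$-Lipschitz, the descent inequality
$$\psi(y)\le\psi(x)+\langle\nabla\psi(x),y-x\rangle+\tfrac L2\|y-x\|^2$$
holds. If $\psi$ is differentiable and strongly convex, its conjugate $\psi^*$ is Fréchet differentiable and $\nabla\psi^*=(\nabla\psi)^{-1}$.

**Assumption 1.** Each $\Phi\in\{\Phi_1,\Phi_2\}$ satisfies, on its domain,

(i) $\Phi(x,x)=0$ and $\Phi(x,y)+\Phi(y,x)\le0$;

(ii) $\limsup_{t\downarrow0}\Phi(tz+(1-t)x,y)\le\Phi(x,y)$;

(iii) $\Phi(x,\cdot)$ is convex and lower semicontinuous.

Moreover, $B$ is $\beta$-ism, $\Omega\ne\emptyset$, and
$$\xi>0,\qquad\xi\|A\|^2<2,\qquad\inf r_n>0,\qquad0<\inf\lambda_n\le\sup\lambda_n<2\beta.$$

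With $H_1$ fixed, we call any choice of the data in (1), (2), and (6) satisfying Assumption 1 an *admissible problem*. Its solution set $\Omega$ is closed and convex, and its *residual* is
$$M_n=I-T_nS_n.$$
The bifunctions in [4, Theorem 14] satisfy (i)–(iii). We do not impose the compactness condition used there.

**Lemma 2** (see [18]). *Under (i)–(iii), $T_r^\Phi$ is everywhere defined, single-valued, and firmly nonexpansive. Its fixed points are the points $x$ of the domain with $\Phi(x,\cdot)\ge0$.*

The first two parts of the next lemma follow from standard estimates. The third will supply our counterexamples.

**Lemma 3.** *(i) For every admissible problem there is $\kappa>1/2$ such that*
$$\langle M_nx,x-z\rangle\ge\kappa\|M_nx\|^2,\quad\forall x\in H_1,\ z\in\Omega,\ n\ge0.$$

*(ii) For every admissible problem, $x_k\rightharpoonup\bar x$ and $M_{n_k}x_k\to0$ imply $\bar x\in\Omega$.*

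*(iii) If $M:H_1\to H_1$ is $\beta$-ism with $\beta>1/2$ and has a zero, then some admissible problem has $M_n\equiv M$ and $\Omega=M^{-1}(0)$.*

*Proof.* (i) Put $t=(I-T_{r_n}^{\Phi_2})Ax$, $v=x-\xi A^*t$, $u=T_{r_n}^{\Phi_1}v$, and $p=P_C(u-\lambda_nBu)$. Firm nonexpansiveness gives $\langle t,Ax-Az\rangle\ge\|t\|^2$ and
$$\|u-z\|^2\le\|v-z\|^2-\|u-v\|^2\le\|x-z\|^2-\xi(2-\xi\|A\|^2)\|t\|^2-\|u-v\|^2.$$
The projection inequality and $\langle Bz,p-z\rangle\ge0$ yield
$$\begin{aligned}\langle u-p,p-z\rangle&\ge\lambda_n\langle Bu-Bz,p-z\rangle\\&\ge\lambda_n\beta\|Bu-Bz\|^2-\lambda_n\|Bu-Bz\|\|u-p\|\ge-\frac{\lambda_n}{4\beta}\|u-p\|^2.\end{aligned}$$
Hence $\langle u-p,u-z\rangle\ge(1-\frac{\lambda_n}{4\beta})\|u-p\|^2$. By (6), this is equivalent to
$$\|T_nu-z\|^2\le\|u-z\|^2-\frac{\lambda_n(2\beta-\lambda_n)}{8\beta^2}\|u-T_nu\|^2.$$
Since $T_nu=x-M_nx$, there is $c_0>0$, independent of $x,z,n$, with
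$$2\langle M_nx,x-z\rangle\ge\|M_nx\|^2+c_0\big(\|t\|^2+\|u-v\|^2+\|u-T_nu\|^2\big).\tag{9}$$
Now (i) follows from $M_nx=\xi A^*t+(v-u)+(u-T_nu)$.

(ii) Let $t_k,v_k,u_k,p_k$ correspond to $x_k$ and $n_k$. By (9), $t_k$, $u_k-v_k$, and $u_k-p_k$ tend to zero. Thus $v_k,u_k,p_k\rightharpoonup\bar x\in C$. For $y\in C$, (3) and monotonicity give
$$\Phi_1(y,u_k)\le r_{n_k}^{-1}\langle y-u_k,u_k-v_k\rangle\to0,$$
so $\Phi_1(y,\bar x)\le0$. With $y_\tau=\tau y+(1-\tau)\bar x$, we get $0=\Phi_1(y_\tau,y_\tau)\le\tau\Phi_1(y_\tau,y)$. Letting $\tau\downarrow0$ gives $\Phi_1(\bar x,y)\ge0$. The same argument applied to $Ax_k-t_k$ shows that $\bar x\in\Gamma$.

Finally, $B$ is monotone and Lipschitz, so
$$\langle By,y-p_k\rangle\ge\langle Bu_k,y-p_k\rangle+o(1)\ge\lambda_{n_k}^{-1}\langle u_k-p_k,y-p_k\rangle+o(1).$$
Hence $\langle By,y-\bar x\rangle\ge0$ on $C$. Replacing $y$ by $y_\tau$ and letting $\tau\downarrow0$ gives $\bar x\in\mathrm{VI}(C,B)$.

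(iii) Take $C=Q=H_2=H_1$, $A=I$, $F_i=h_i=0$, $\xi=r_n=1$, $B=M$, and $\lambda_n=2\beta/(4\beta-1)<2\beta$. Then $S_n=I$ and $T_n=I-M$. □

**Lemma 4** (see [19]). *Let $\delta_n\in(0,1)$, $\sum\delta_n=\infty$, and $\limsup\zeta_n\le0$. If a real sequence satisfies $V_{n+1}\le(1-\delta_n)V_n+\delta_n\zeta_n$ for all large $n$, then $\limsup V_n\le0$.*

The usual statement concerns nonnegative sequences, and this form follows by taking positive parts.

**Lemma 5.** *Let $K:H_1\to H_1$ be a Lipschitz, strongly monotone bijection whose inverse is not a gradient. Then there are a two-dimensional linear subspace $E$ and a point of $E$ at which $P_EK|_E$ has a nonsymmetric derivative.*

*Proof.* Every continuous map of a line is a gradient, so $\dim H_1\ge2$. Suppose the conclusion fails. By Rademacher's theorem, each map $P_EK|_E$ then has a symmetric derivative almost everywhere. Its mollifications are curl-free and converge locally uniformly. Hence the circulation of $K$ vanishes around every triangle with a vertex at $0$.

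For $\Psi(p)=\int_0^1\langle K(tp),p\rangle\,dt$, this means that
$$\Psi(p')-\Psi(p)=\int_0^1\langle K(p+t(p'-p)),p'-p\rangle\,dt,\quad\forall p,p'\in H_1.$$
Thus $K=\nabla\Psi$ with $\Psi$ strongly convex, and $K^{-1}=\nabla\Psi^*$, a contradiction. □

**Lemma 6.** *Let $b,m\in\mathbb C$, $0<|b|<1$, $s>0$, $\gamma_n\in(0,1)$, and $\gamma_n\to1$. If the polynomial*
$$(\zeta-1)(\zeta-b)+sm\zeta\tag{10}$$
*has a root $\zeta_1$ with $|\zeta_1|>1$, then the recursion $d_{n+1}=\gamma_nd_n-smx_n$, $x_{n+1}=bx_n+d_{n+1}$ has a solution with $\{x_n\}$ unbounded.*

*Proof.* The transition matrices of $(x_n,d_n)$ have determinant $b\gamma_n\ne0$. They converge to a matrix with characteristic polynomial (10), whose other eigenvalue $b/\zeta_1$ lies inside the unit circle. Let $(p_1,p_2)$ be coordinates in the corresponding eigenbasis.

For all large $n$, the transition preserves the cone $|p_1|\ge|p_2|$, and on this cone it multiplies $|p_1|$ by at least $(1+|\zeta_1|)/2$. By invertibility, some solution is at a nonzero point of the cone at such a time. That solution is unbounded, and so is $\{x_n\}$, because $d_{n+1}=x_{n+1}-bx_n$. □

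## 3. Main Results

From now on, $f:H_1\to H_1$ is a contraction with constant $\eta\in(0,1)$. The operator $D$ is bounded, linear, and self-adjoint, with $\langle Dx,x\rangle\ge\bar\gamma\|x\|^2$, and $0<\gamma<\bar\gamma/\eta$. We fix $0<a\le1/\|D\|$ and put
$$G=a(D-\gamma f),\qquad R=I-G,\qquad\mu=a(\bar\gamma-\gamma\eta),\qquad\rho=1-\mu,\qquad s^*=\frac{(1-\rho)^2}{1+\rho}.$$

Since $\|I-aD\|\le1-a\bar\gamma$, the map $R$ is a contraction with constant $\rho\in(0,1)$. Therefore $G$ is a $\mu$-strongly monotone, $2$-Lipschitz bijection. Its inverse $K=G^{-1}$ is $(1/\mu)$-Lipschitz and $(\mu/4)$-strongly monotone. The map $G$ is a gradient exactly when $f$ is. The unique solution $q$ of (4) is the fixed point of $P_\Omega R$.

**Algorithm 7.** Choose $x_0,d_0\in H_1$, $s>0$, and $\{\gamma_n\}\subset(0,1)$. For $n\ge0$, compute
$$d_{n+1}=\gamma_nd_n-sM_nx_n,\qquad x_{n+1}=Rx_n+d_{n+1}.\tag{11}$$

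This is (8). If $S_n=I$, $D=\bar\gamma I$, $\alpha_n\equiv a$, and $\beta_n\equiv\beta_0<1-a\bar\gamma$, then (5) becomes (11) with $s=1-\beta_0-a\bar\gamma$, after rescaling the direction.

In general there are two differences: $D$ is evaluated at $x_n$, and the direction stores $T_nu_n-x_n$ instead of $T_nu_n-u_n$. The second change is essential. When $C=H_1$ and $B=0$, the direction in (5) receives no information about $\Gamma$.

We use the notation
$$\delta_n=1-\gamma_n,\qquad z_n=Kd_n,\qquad w_n=x_n-z_n.$$
Since $z_{n+1}=Rz_{n+1}+d_{n+1}$, we have $w_{n+1}=Rx_n-Rz_{n+1}$. Consequently,
$$\|w_{n+1}\|\le\rho\|w_n\|+\frac\rho\mu\|d_{n+1}-d_n\|.\tag{12}$$

**Theorem 8.** *Let $0<s\le s^*$, and suppose that*

*(P1) $f$ is a gradient;*

*(P2) $\gamma_n\to1$;*

*(P3) $\sum_{n=0}^\infty(1-\gamma_n)=\infty$.*

*Then, for every admissible problem and all $x_0,d_0$, the sequence $\{x_n\}$ of Algorithm 7 converges strongly to the solution $q$ of (4).*

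*Proof.* By (P1), $G=\nabla\psi$ with $\psi$ $\mu$-strongly convex, and $K=\nabla\psi^*$. Put $g_n=sM_nx_n$ and
$$\Delta_n=\psi^*(d_n)-\langle d_n,q\rangle+\psi(q),\qquad V_n=\Delta_n+\frac\mu{2\rho}\|w_n\|^2.$$
As $\Delta_n=\psi(q)-\psi(z_n)-\langle Gz_n,q-z_n\rangle$, we have
$$\frac\mu2\|z_n-q\|^2\le\Delta_n\le\|z_n-q\|^2,\tag{13}$$
$$\langle d_n,z_n-q\rangle=\Delta_n+\psi(z_n)-\psi(q)\ge\Delta_n+\langle Gq,z_n-q\rangle+\frac\mu2\|z_n-q\|^2.\tag{14}$$

*Step 1* (an energy inequality). Let $\ell_n=\|d_{n+1}-d_n\|=\|g_n+\delta_nd_n\|$. The descent inequality for $\psi^*$ and Lemma 3(i) give
$$\begin{aligned}\Delta_{n+1}-\Delta_n&\le-\langle g_n+\delta_nd_n,z_n-q\rangle+\frac{\ell_n^2}{2\mu}\\&\le-\frac\kappa s\|g_n\|^2+\|g_n\|\|w_n\|-\delta_n\langle d_n,z_n-q\rangle+\frac{\ell_n^2}{2\mu}.\end{aligned}$$
Because $\rho+\mu=1$, (12) and convexity of the square imply $\|w_{n+1}\|^2\le\rho\|w_n\|^2+\rho^2\mu^{-3}\ell_n^2$. Hence
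$$V_{n+1}-V_n\le-\frac{\mu^2}{2\rho}\|w_n\|^2+\|g_n\|\|w_n\|-\frac\kappa s\|g_n\|^2+\frac{\ell_n^2}{2\mu^2}-\delta_n\langle d_n,z_n-q\rangle.$$

The quadratic form
$$\frac{\mu^2}{2\rho}X^2-XY+\Big(\frac\kappa s-\frac1{2\mu^2}\Big)Y^2$$
is positive definite exactly when $\kappa/s>(1+\rho)/(2\mu^2)$, that is, when $s<2\kappa s^*$. This holds because $\kappa>1/2$. So the form dominates $2\sigma(X^2+Y^2)$ for some $\sigma>0$.

By Young's inequality, there is a constant $c_1$ with
$$\frac{\ell_n^2}{2\mu^2}\le\Big(\frac1{2\mu^2}+\sigma\Big)\|g_n\|^2+c_1\delta_n^2\|d_n\|^2.$$
We conclude that
$$V_{n+1}\le V_n-\sigma\big(\|w_n\|^2+\|g_n\|^2\big)-\delta_n\langle d_n,z_n-q\rangle+c_1\delta_n^2\|d_n\|^2.\tag{15}$$

*Step 2* (reduction to Lemma 4). We have $\|d_n\|^2\le2\|Gq\|^2+8\|z_n-q\|^2$. By (P2), for large $n$ we have $8c_1\delta_n\le\mu/4$ and $\delta_n\mu/(2\rho)\le\sigma/2$. For these $n$, (14) and (15) give
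$$V_{n+1}\le(1-\delta_n)V_n+\delta_n\zeta_n,$$
where
$$\zeta_n=\langle Gq,q-z_n\rangle-\frac\mu4\|z_n-q\|^2+2c_1\delta_n\|Gq\|^2-\frac\sigma{2\delta_n}\big(\|w_n\|^2+\|g_n\|^2\big).$$

*Step 3* (we show that $\limsup\zeta_n\le0$). Suppose that $\zeta_{n_k}\ge\varepsilon>0$ along a subsequence. The formula for $\zeta_n$ shows first that $\{z_{n_k}\}$ is bounded, and then that $\|w_{n_k}\|^2+\|g_{n_k}\|^2=O(\delta_{n_k})$. We may assume $z_{n_k}\rightharpoonup z$. Then $x_{n_k}\rightharpoonup z$ and $M_{n_k}x_{n_k}\to0$, so $z\in\Omega$ by Lemma 3(ii). Thus $\varepsilon\le\langle Gq,q-z\rangle\le0$, a contradiction.

By (P3) and Lemma 4, $V_n\to0$. Hence $z_n\to q$ by (13), $w_n\to0$, and $x_n\to q$. □

We next show that no step size, however small, compensates for the absence of a potential.

**Theorem 9.** *Suppose that $f$ is not a gradient. Let $s>0$ be arbitrary, and let $\{\gamma_n\}\subset(0,1)$ satisfy (P2). Then there are an admissible problem with affine residual and initial data $x_0,d_0$ for which Algorithm 7 gives*
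$$\liminf_{n\to\infty}\operatorname{dist}(x_n,\Omega)>0.$$

*Proof.* *Step 1* (a repelling point in a plane). Apply Lemma 5 to $K$. We obtain a plane $E$ with projection $P=P_E$, and a point $\bar d\in E$ at which $k=PK|_E$ has a nonsymmetric derivative $J$. The map $k$ is $(1/\mu)$-Lipschitz and $(\mu/4)$-strongly monotone. In particular, $\det J>0$.

Since $J$ is not symmetric, one of the two right-angle rotations $O$ of $E$ satisfies $\operatorname{tr}(OJ)<0$. Choose $\nu\in(0,1)$ so small that $N=O+\nu I$ also satisfies $\operatorname{tr}(NJ)<0$. Then $\|N\|\le2$ and $\det(NJ)>0$, so both eigenvalues of $-NJ$ have positive real part.

By Lyapunov's matrix theorem, $E$ has an inner product $[\cdot,\cdot]$, with norm $|\cdot|$, such that
$$\|y\|\le|y|\le\Lambda\|y\|,\qquad[-NJy,y]\ge4c|y|^2,\quad\forall y\in E,\tag{16}$$
for some $\Lambda\ge1$ and $0<c\le1/\Lambda$. Choose $r>0$ with
$$\big|N\big(k(\bar d+y)-k(\bar d)-Jy\big)\big|\le c|y|\quad\text{whenever }|y|\le2r,\tag{17}$$
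and put $\theta=\min\{\mu/8,\,c/(2\Lambda)\}$.

*Step 2* (the problem). For $0<\varepsilon\le s\nu$, define
$$Mx=\frac\varepsilon sNP(x-K\bar d).$$
This map is ism with constant $s\nu/(\varepsilon(1+\nu^2))>1/2$. By Lemma 3(iii), it is the residual of an admissible problem with $\Omega=K\bar d+E^\perp$.

We take $d_0\in E$ and $x_0=Kd_0$, so that $w_0=0$. Then $y_n:=d_n-\bar d$ stays in $E$, and
$$y_{n+1}=\gamma_ny_n-\delta_n\bar d-\varepsilon N\big(k(\bar d+y_n)-k(\bar d)+Pw_n\big).\tag{18}$$

*Step 3* (the choice of $\varepsilon$). Consider the scalar recursion
$$\omega_0=0,\qquad\varepsilon_n=\varepsilon\Big(\frac3\mu+2\omega_n\Big),\qquad\omega_{n+1}=\frac{\rho\omega_n+(\delta_n+\varepsilon_n)/\mu}{\gamma_n-\varepsilon_n}.$$
For $\varepsilon=0$, its solution tends to zero by (P2). Fix $n_0$ at which that solution is less than $\theta$, and such that $\delta_n\le\mu^2\theta/4$ for $n\ge n_0$.

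By continuity, all small $\varepsilon>0$ give $\varepsilon_n\le\gamma_n/2$ for $n<n_0$, and $\omega_{n_0}\le\theta$. Fix such an $\varepsilon$ that also satisfies
$$\varepsilon\le s\nu,\qquad\frac{5\varepsilon}\mu\le\frac{\mu^2\theta}4,\qquad\varepsilon\Big(\frac{2\Lambda}\mu+2c\Big)\le\frac12.$$
If $n\ge n_0$ and $\omega_n\le\theta$, then $t:=\delta_n+\varepsilon_n\le\mu^2\theta/2\le1/16$. It follows that $\varepsilon_n\le\gamma_n/2$ and $\omega_{n+1}\le(\rho\theta+t/\mu)/(1-t)\le\theta$. Therefore $\varepsilon_n\le\gamma_n/2$ for all $n$, and $\omega_n\le\theta$ for all $n\ge n_0$.

The recursion controls $w_n$ as follows. Suppose that
$$\delta_n\|\bar d\|\le\varepsilon\|y_n\|,\qquad\|w_n\|\le\omega_n\|y_n\|.\tag{19}$$
Then (18) gives $\|y_{n+1}-\gamma_ny_n\|\le\varepsilon_n\|y_n\|$. Thus $\|y_{n+1}\|\ge(\gamma_n-\varepsilon_n)\|y_n\|$ and $\|y_{n+1}-y_n\|\le(\delta_n+\varepsilon_n)\|y_n\|$. Together with (12), these imply
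$$\|y_{n+1}\|\ge\frac{\gamma_n}2\|y_n\|,\qquad\|w_{n+1}\|\le\omega_{n+1}\|y_{n+1}\|.\tag{20}$$

*Step 4* (a trapped orbit). Choose $n_1\ge n_0$ such that $\delta_n(1+|\bar d|/r)\le\varepsilon c$ for $n\ge n_1$. Then choose $d_0\in E$ with
$$\|y_0\|\prod_{j<n_1}\frac{\gamma_j}2\ge\max\Big\{r,\frac{\|\bar d\|}\varepsilon\Big\}.$$
By induction, (19) and (20) hold for every $n<n_1$. Hence, at $n=n_1$,
$$|y_n|\ge r,\qquad\|w_n\|\le\omega_n\|y_n\|.\tag{21}$$

Assume (21) for some $n\ge n_1$. Then
$$\delta_n(|y_n|+|\bar d|)\le\varepsilon c|y_n|\le\varepsilon\|y_n\|.$$
So (19) holds, and (20) gives the second part of (21) at $n+1$. Also $|NPw_n|\le2\Lambda\theta\|y_n\|\le c|y_n|$. By (18),
$$y_{n+1}-y_n=-\varepsilon N\big(k(\bar d+y_n)-k(\bar d)\big)+e_n,\qquad|e_n|\le2\varepsilon c|y_n|.$$

If $|y_n|\ge2r$, then $|y_{n+1}-y_n|\le\varepsilon(2\Lambda/\mu+2c)|y_n|\le|y_n|/2$, so $|y_{n+1}|\ge r$. If $|y_n|<2r$, then (16) and (17) give
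$$[y_{n+1}-y_n,y_n]\ge\varepsilon(4c-c-2c)|y_n|^2\ge0,$$
so $|y_{n+1}|\ge|y_n|\ge r$.

Thus (21) holds for all $n\ge n_1$. For these $n$,
$$\operatorname{dist}(x_n,\Omega)=\|k(\bar d+y_n)-k(\bar d)+Pw_n\|\ge\Big(\frac\mu4-\theta\Big)\|y_n\|\ge\frac{\mu r}{8\Lambda}.\qquad\square$$

We can now answer the question of the introduction.

**Theorem 10.** *Fix $H_1,D,f,\gamma,a$ as above, $0<s\le s^*$, and $\{\gamma_n\}\subset(0,1)$. Algorithm 7 converges strongly to the solution of (4) for every admissible problem and all $x_0,d_0\in H_1$ if and only if (P1), (P2), and (P3) hold.*

*Proof.* Sufficiency is Theorem 8. For necessity, note that $x_n\to q$ implies $d_{n+1}=x_{n+1}-Rx_n\to Gq$. We use Lemma 3(iii) twice.

First choose $q$ with $Gq\ne0$, and let $Mx=x-q$. Then $\delta_nd_n=d_n-d_{n+1}-sMx_n\to0$, which gives (P2).

Next let $M=0$ and $d_0\ne0$. Here $\Omega=H_1$ and $Gq=0$, so $d_n=\gamma_0\cdots\gamma_{n-1}d_0\to0$. This gives (P3).

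Finally, (P1) follows from Theorem 9. □

In the counterexample of Theorem 9, neither $f$ nor the residual is a gradient. The next theorem shows that, for sufficiently regular $\{\gamma_n\}$, the residual may supply the potential.

**Theorem 11.** *Let $\phi:H_1\to\mathbb R$ be convex with $L$-Lipschitz gradient, and let $\Omega=\operatorname{argmin}\phi\ne\emptyset$. Use (11) with $M_n\equiv\nabla\phi$, where $f$ need not be a gradient. Suppose that $0<sL<2(1-\rho)$, that (P2) holds, and that*
$$\limsup_{n\to\infty}\Big(\frac1{1-\gamma_{n+1}}-\frac1{1-\gamma_n}\Big)<1.\tag{22}$$
*Then, for all $x_0,d_0$, the sequence $\{x_n\}$ converges strongly to the solution $q$ of (4), and $\phi(x_n)-\min\phi=o(1-\gamma_n)$.*

*Proof.* Assume $\min\phi=0$. Put $t_n=1/\delta_n$, $g_n=s\nabla\phi(x_n)$, and $v_n=x_{n+1}-x_n$. For $n\ge1$, let
$$W_n=s\phi(x_n)+\frac\rho2\|v_{n-1}\|^2,\qquad\pi_n=\langle d_n,x_n-q\rangle.$$

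*Step 1* (a lower bound). We claim that, for every sequence $\tau_n\to\infty$,
$$\liminf_{n\to\infty}\Big(\tau_nW_n+\pi_n-\frac\mu2\|x_n-q\|^2\Big)\ge0.\tag{23}$$
Since $d_n=Gx_n+Rx_n-Rx_{n-1}$,
$$\begin{aligned}\pi_n&\ge\mu\|x_n-q\|^2+\langle Gq,x_n-q\rangle-\rho\|v_{n-1}\|\|x_n-q\|\\&\ge\frac{3\mu}4\|x_n-q\|^2+\langle Gq,x_n-q\rangle-\frac2\mu W_n.\end{aligned}$$
If (23) fails, then for some $\varepsilon>0$ we have, along a subsequence,
$$\Big(\tau_n-\frac2\mu\Big)W_n+\frac\mu4\|x_n-q\|^2+\langle Gq,x_n-q\rangle\le-\varepsilon.$$
Along this subsequence, $\{x_n\}$ is bounded and $W_n\to0$. Any weak cluster point $z$ of it therefore minimizes $\phi$ and satisfies $\langle Gq,z-q\rangle\le-\varepsilon$. This contradicts (4).

*Step 2* (a gap inequality). Convexity and the descent inequality give
$$\begin{aligned}\pi_{n+1}&\le\gamma_n\pi_n-s\phi(x_n)+\langle d_{n+1},v_n\rangle,\\t_ns\phi(x_{n+1})&\le t_ns\phi(x_n)+t_n\langle g_n,v_n\rangle+t_n\frac{sL}2\|v_n\|^2.\end{aligned}$$
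From $g_n=\gamma_nd_n-d_{n+1}$ and $t_n-1=\gamma_nt_n$, we get
$$t_ng_n+d_{n+1}=-\gamma_nt_n(d_{n+1}-d_n).$$
Moreover, $d_{n+1}-d_n=v_n-(Rx_n-Rx_{n-1})$, so
$$\langle d_{n+1}-d_n,v_n\rangle\ge\Big(1-\frac\rho2\Big)\|v_n\|^2-\frac\rho2\|v_{n-1}\|^2.$$
Combining these relations yields
$$t_nW_{n+1}+\pi_{n+1}\le\gamma_n(t_nW_n+\pi_n)-t_n\Big[\gamma_n\Big(1-\frac\rho2\Big)-\frac\rho2-\frac{sL}2\Big]\|v_n\|^2.\tag{24}$$
The bracket tends to $1-\rho-sL/2>0$, so the last term may be dropped for large $n$.

*Step 3* (convergence). By (22), there is $c\in(0,1)$ with $t_{n+1}-c\le t_n$ for large $n$. In particular, $\sum\delta_n=\infty$. Put $U_n=(t_n-c)W_n+\pi_n$ and $\nu=(1-c)/2$. For large $n$, (24) gives
$$U_{n+1}\le U_n-2\nu W_n-\delta_n\pi_n\le(1-\nu\delta_n)U_n-\delta_n\big(\nu t_nW_n+(1-\nu)\pi_n\big).$$
By (23) with $\tau_n=\nu t_n/(1-\nu)$ and Lemma 4, $\limsup U_n\le0$. Applying (23) again, with $\tau_n=t_n/2-c$, we obtain
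$$\frac{t_n}2W_n+\frac\mu2\|x_n-q\|^2\to0.$$
Both assertions follow. □

Neither step bound can be enlarged as a function of $\rho$.

**Proposition 12.** *Let $H_1=\mathbb R^2$ and $D=\bar\gamma I$, and assume (P2).*

*(i) If $f=\eta I$ and $s>s^*$, then Algorithm 7 has an unbounded orbit for some admissible problem.*

*(ii) If $f=-\eta I$, $a=1/\bar\gamma$, and $sL>2(1-\rho)$, then the iteration of Theorem 11 has an unbounded orbit for $\phi=\frac L2\|\cdot\|^2$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$.

(i) Here $R=\rho I$. Let
$$p(\zeta)=\frac{-\zeta}{(\zeta-1)(\zeta-\rho)}=\frac1{1-\rho}\Big(\frac\rho{\zeta-\rho}-\frac1{\zeta-1}\Big).$$
For $|\zeta|=1$, $\zeta\ne1$, we have $\operatorname{Re}\frac1{\zeta-1}=-\frac12$. Hence $\operatorname{Re}p(e^{it})\to1/(2s^*)$ as $t\to0$. Since $s>s^*$, continuity provides $\zeta_1$ with $|\zeta_1|>1$ and $s\operatorname{Re}p(\zeta_1)>1/2$.

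Put $m=1/(sp(\zeta_1))$. Multiplication by $m$ is ism with constant $\operatorname{Re}(1/m)>1/2$, and $\zeta_1$ is a root of (10) with $b=\rho$. Apply Lemmas 3(iii) and 6.

(ii) Here $R=-\rho I$. With $b=-\rho$ and $m=L$, polynomial (10) takes the value $2(1-\rho)-sL<0$ at $\zeta=-1$. It therefore has a root less than $-1$, and Lemma 6 applies. □

## 4. Consequent Results

For a single nonexpansive mapping, the viscosity parameter disappears altogether.

**Corollary 13.** *Let $T:H_1\to H_1$ be nonexpansive with a fixed point. Let $f$ be a gradient and a contraction with constant $\rho\in(0,1)$. If $0<s<(1-\rho)^2/(1+\rho)$ and (P2), (P3) hold, then*
$$d_{n+1}=s(Tx_n-x_n)+\gamma_nd_n,\qquad x_{n+1}=f(x_n)+d_{n+1}$$
*generates a sequence converging strongly to $q=P_{\operatorname{Fix}(T)}f(q)$.*

*Proof.* Take $D=I$ and $a=\gamma=\bar\gamma=1$. The map $M=(s/s^*)(I-T)$ is ism with constant $s^*/(2s)>1/2$. Apply Lemma 3(iii) and Theorem 8 with step $s^*$. □

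For constant $f$, this is an averaged Halpern iteration of the type studied in [20, 21], with anchor weights $1-\gamma_n$.

Next suppose that $\Phi_i(x,y)=\varphi_i(y)-\varphi_i(x)$, where $\varphi_1:C\to\mathbb R$ and $\varphi_2:Q\to\mathbb R$ are convex and lower semicontinuous. Then (2) is a split minimization problem. For $\varphi_i=0$, it is the split feasibility problem.

**Corollary 14.** *In this setting, let $\Gamma\ne\emptyset$ and $r,\xi>0$, and use (11) with*
$$M_n\equiv I-T_r^{\Phi_1}+\xi A^*(I-T_r^{\Phi_2})A.$$
*If $0<s(1+\xi\|A\|^2)<2(1-\rho)$ and (P2), (22) hold, then $\{x_n\}$ converges strongly to the solution of (4) with $\Omega=\Gamma$, whether or not $f$ is a gradient.*

*Proof.* The resolvents are proximal maps. Thus $I-T_r^{\Phi_i}$ is the $1$-Lipschitz gradient of a convex Moreau envelope $e_i$, whose minimizers are those of $\varphi_i$ [17]. Since $\Gamma\ne\emptyset$, the function $\phi=e_1+\xi e_2\circ A$ has $\operatorname{argmin}\phi=\Gamma$. Apply Theorem 11. □

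For affine solution sets, the limiting choice $\gamma_n\equiv1$ gives linear convergence under an error bound. The residuals need not be affine.

**Corollary 15.** *Assume (P1) and $0<s\le s^*$. Consider an admissible problem for which $\Omega$ is affine and $\operatorname{dist}(x,\Omega)\le\tau\|M_nx\|$ for some $\tau>0$ and all $x,n$. Then (11), with $\gamma_n\equiv1$ and $d_0=0$, satisfies $\|x_n-q\|=O(\vartheta^n)$ for some $\vartheta\in(0,1)$.*

*Proof.* By Lemma 3(i), $\langle M_nx,x-z\rangle\ge0$ for all $z$ in the affine set $\Omega$. Hence $M_nx$ is orthogonal to $\Omega-q$. The same is then true of $d_n$, and it is true of $Gq$ by (4). Therefore
$$\mu\|z_n-q\|^2\le\langle d_n-Gq,z_n-P_\Omega z_n\rangle\le2\|z_n-q\|\Big(\|w_n\|+\frac\tau s\|g_n\|\Big),$$
where $g_n=sM_nx_n$. By (13), $V_n\le c_2(\|w_n\|^2+\|g_n\|^2)$ for some $c_2>\sigma$. The proof of (15) remains valid for $\delta_n=0$ and gives $V_{n+1}\le(1-\sigma/c_2)V_n$. □

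By contrast, (5) cannot converge linearly to $q$ under (7) unless $Gq=0$. Indeed, its directions are bounded, so its points $y_n$ satisfy $\|y_n-q\|\le\|x_n-q\|+o(\alpha_n)$. Also
$$\alpha_n(Dy_n-\gamma f(x_n))=x_n-x_{n+1}+(1-\beta_n)(y_n-x_n).$$
If $x_n\to q$ and $Gq\ne0$, it follows that $\alpha_n=O(\|x_n-q\|+\|x_{n+1}-q\|)$, and so $\sum\|x_n-q\|=\infty$.

## 5. Numerical Examples

The values below come from closed formulas. We take $D=I$ and $a=\gamma=\bar\gamma=1$, so that $R=f$.

**Example 1.** On $\mathbb R^2=\mathbb C$, let $f(x)=bx$ with $|b|=1/2$. Let $Mx=mx$, $s=s^*=1/6$, and $\gamma_n=(n+1)/(n+3)$. We compare $m=1$ with $m_0=(150+318i)/505$. Both are admissible by Lemma 3(iii), since $\operatorname{Re}(1/m_0)=125/204>1/2$.

Table 1: The largest modulus of a root of (10).

| $b$ | $m$ | Gradients | Modulus | Behavior |
|---|---|---|---|---|
| $1/2$ | $1$ | $f$ and $M$ | 0.707 | converges (Theorem 8) |
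| $1/2$ | $m_0$ | $f$ only | 0.977 | converges (Theorem 8) |
| $i/2$ | $1$ | $M$ only | 0.879 | converges (Theorem 11) |
| $i/2$ | $m_0$ | neither | 1.005 | has unbounded orbits (Lemma 6) |

In the last row, the dominant root is exactly $1-i/10$.

**Example 2.** Let $\Omega=\{(x^1,x^2)\in\mathbb R^2:x^1+x^2=2\}$, $M=I-P_\Omega$, and $f(x)=x/4$. Then $q=(1,1)$ and $s^*=9/20$. With $s=1/4$, $\gamma_n\equiv1$, and $x_0=d_0=0$, recursion (11) gives
$$x_n=\Big(1-\frac{n+2}{2^{n+1}}\Big)q.$$
The relative error after $30$ steps is $2^{-26}$. The direction $d_n$ tends to $Gq=3q/4$, which cancels the viscosity force at the solution.

## 6. Conclusion

In Algorithm 7 with $0<s\le s^*$, a persistent conjugate direction can replace the vanishing viscosity parameter, for all admissible problems and initial data, exactly when the contraction has a potential. Halpern's two conditions then pass from $\alpha_n$ to $1-\gamma_n$. No boundedness assumption on the residuals and no condition on successive differences of the parameters is needed.

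When the potential belongs to the residual instead, our proof uses the growth restriction (22). We do not know whether it can be weakened to (P3).
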